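\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[shortlabels]{enumitem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\QM}{\operatorname{QM}[g,\nu]}
\newcommand{\Put}[1]{$(\mathrm{Put}_{#1})$}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assum}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title[Beyond the Carleman and archimedean conditions]
{Positivstellens\"atze with Universal Quantifiers beyond the Carleman and Archimedean Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $K$ consist of the points $x\in\R^n$ at which polynomials $g_1(x,y),\dots,g_s(x,y)$ are nonnegative for all $y$ in the support $Q$ of a measure $\nu$. Hu, Klep and Nie wrote every polynomial positive on $K$ as an integral of a combination of $1,g_1,\dots,g_s$ with sum of squares multipliers. They assumed that $\nu$ satisfies the Carleman condition and that the resulting quadratic module is archimedean. This paper addresses both hypotheses.

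First, the Carleman condition is replaced by a necessary and sufficient one. For $Q\subseteq\R$ and constraints of degree at most $2k$ in $y$, the theorem holds exactly when $(1+y^2)^{k-1}\nu$ is determinate. In higher dimensions it can hold for indeterminate measures.

Second, archimedeanness is removed when $Q$ is semialgebraic and $\nu$ has a rational density. The multipliers become sums of squares of rational functions without real poles, with two additional integration variables. No compactness, perturbation or products of constraints are needed. For these sets $Q$, this gives the analog of the Krivine--Stengle theorem that Hu, Klep and Nie asked for. Their question about a preordering version is answered in the negative.
\end{abstract}

\maketitle

\section{Introduction}

A Positivstellensatz turns the positivity of a polynomial on a set into an identity that makes it evident. Semi-infinite and robust optimization call for such identities on sets cut out by infinitely many inequalities. Let $Q\subseteq\R^m$ be nonempty and closed, let $g_1,\dots,g_s\in\R[x,y]$, and consider
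\begin{equation}\label{eq:K}
K=\{x\in\R^n: g_1(x,y)\ge0,\dots,g_s(x,y)\ge0\ \ \forall y\in Q\}.
\end{equation}
Put $g_0=1$. For a measure $\nu$ with finite moments and support $Q$, Hu, Klep and Nie \cite{HKN} introduced the quadratic module
\[
\QM=\Big\{\sum_{j=0}^s\int\tau_j(x,y)g_j(x,y)\,\dd\nu(y):\ \tau_j\in\R[x,y]\text{ is SOS}\Big\},
\]
where SOS stands for sum of squares. Their main result \cite[Theorem 3.4]{HKN} says that $\QM$ contains every polynomial positive on $K$, under two hypotheses. The measure must satisfy the Carleman condition
\begin{equation}\label{eq:Carl}
\sum_{d\ge1}\Big(\int y_i^{2d}\,\dd\nu\Big)^{-1/(2d)}=\infty,\qquad i=1,\dots,m,
\end{equation}
and $\QM$ must be archimedean, i.e., contain $N-\|x\|^2$ for some $N$.

Condition \eqref{eq:Carl} is kept in the matrix-valued extension of Guo and Wang \cite{GW}. It ensures that a polynomial $h$ with $\int hp^2\,\dd\nu\ge0$ for all $p\in\R[y]$ is nonnegative on $Q$. This test goes back to Lasserre \cite{Las}. Marshall \cite{Mar14} established it under a density condition that is weaker than \eqref{eq:Carl} but still forces $\nu$ to be determinate. Slot and Wiedmer \cite{SW} showed that it fails for certain heavy-tailed measures, already for quadratic $h$.

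Less is known without archimedeanness. One can represent perturbations of a polynomial \cite[Corollary 3.7]{HKN}, and there are theorems of Putinar--Vasilescu and P\'olya type \cite{GW}, which rest on homogenization. Jensen-type polynomials are treated in \cite{GGL}. In the absence of quantifiers, the Krivine--Stengle theorem \cite{BCR} certifies \emph{every} positive polynomial exactly. It is asked in \cite[Section 7]{HKN} whether the sets \eqref{eq:K} admit an analog of this theorem, and whether a preordering can take the place of archimedeanness. To our knowledge both questions have remained open.

\subsection*{Contributions}
Our first contribution is the exact hypothesis on $\nu$. For $k\ge1$, consider the following statement.
\begin{itemize}[leftmargin=4.5em]
\item[\Put{k}] For all $n$ and all $g$ with $\deg_y g_j\le2k$ and $\QM$ archimedean, every polynomial positive on $K$ lies in $\QM$.
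\end{itemize}
Theorem~\ref{thm:crit} shows that \Put{k} holds if and only if
\begin{equation}\label{eq:lam}
\lambda_k(a):=\inf\Big\{\int\|y-a\|^{2k}p^2\,\dd\nu:\ p\in\R[y],\ \int p^2\,\dd\nu=1\Big\}
\end{equation}
vanishes on $Q$. For product measures, and in particular for $m=1$, this is equivalent to a determinacy condition (Theorem~\ref{thm:prod}). For general measures we deduce a condition on the marginals that is weaker than \eqref{eq:Carl} (Theorem~\ref{thm:marg}). Thus \cite[Theorem 3.4]{HKN} is a special case. For $m=2$, determinacy of $\nu$ is not necessary, and even infinite index of determinacy of both marginals is not sufficient.

Our second contribution is an exact Positivstellensatz with no hypothesis on $g$ or $K$. Let $Q$ be semialgebraic and let $\nu$ be finite with a rational density, such as Lebesgue measure on a box, ball or simplex, or a product of Cauchy distributions on $\R^m$. Theorem~\ref{thm:main} states that $f>0$ on $K$ if and only if
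\begin{equation}\label{eq:cert}
f(x)=\sum_{j=0}^s\int_{[0,1]^2}\int\tau_j(x,y,z)\,g_j(x,y)\,\dd\nu(y)\,\dd z\qquad\forall x\in\R^n,
\end{equation}
where $\tau_0>0$ and every $\tau_j$ is a sum of squares of rational functions without real poles. Denominators involving the integration variables are unavoidable: with polynomial multipliers, both the Schm\"udgen and the Krivine--Stengle theorem fail for $Q=[0,1]$ (Example~\ref{ex:pre}). Neither the hypothesis on $Q$ nor that on $\nu$ can be dropped (Example~\ref{ex:flat}).

Unlike the classical Krivine--Stengle identity, \eqref{eq:cert} contains no products of constraints. Without quantifiers, certificates of this shape are known when the multipliers range over much larger function algebras \cite{AAB,KGMM}. The difficulty here is that integrals of rational functions are usually not rational in $x$, whereas \eqref{eq:cert} must be exact. We overcome it with kernels whose integrals are mapping degrees.

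Section~\ref{sec:pre} lists the tools. Sections~\ref{sec:carl} and~\ref{sec:arch} treat the two hypotheses in turn, and Section~\ref{sec:con} discusses what remains open.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}
Measures are finite, nonzero, nonnegative Borel measures unless called signed. A function on $\R^d$ is \emph{regular} if it is a quotient of polynomials whose denominator has no real zero. A \emph{gauge} is a positive continuous semialgebraic function on $\R^d$. We write $P_z$ for $\partial P/\partial z$.

\subsection{Moment problems}
Let $\mu$ be a measure on $\R$ with finite moments. It is \emph{determinate} if no other measure has the same moments. We use three classical facts; see \cite{Akh,Scm} for the first two and \cite[Th\'eor\`eme 3]{BC} for the third.
\begin{enumerate}[(M1)]
\item $\mu$ is determinate if and only if $\R[t]$ is dense in $L^2((1+t^2)\mu)$.
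\item If $\mu$ is indeterminate, there are infinitely many measures $\mu'$ with the same moments for which $\R[t]$ is dense in $L^2(\mu')$. Their supports are pairwise disjoint, and each is the zero set of a nonzero entire function of minimal exponential type.
\item If $\mu$ satisfies \eqref{eq:Carl}, then $\R[t]$ is dense in $L^p(\mu)$ for $1\le p<\infty$.
\end{enumerate}
As in \cite{BD}, $\mu$ has \emph{infinite index of determinacy} if all the measures $(1+t^2)^k\mu$, $k\ge0$, are determinate. By (M1), this means that $\R[t]$ is dense in all $L^2((1+t^2)^k\mu)$. By H\"older's inequality, it follows from density in $L^p(\mu)$ for some $p>2$.

\subsection{Semialgebraic geometry}
We use cell decomposition, semialgebraic choice and the semialgebraic Tietze extension theorem \cite{BCR,vdD}, together with the following facts.
\begin{enumerate}[(S1)]
\item Let $C\subseteq\R^d$ be closed and semialgebraic. A semialgebraic function on $C$ that is bounded on compact subsets is bounded by a polynomial \cite[Section 2.6]{BCR}. Hence every positive continuous semialgebraic function on $C$ exceeds $\eta+\|\nabla\eta\|$ for some positive regular function $\eta(v)=c(1+\|v\|^2)^{-D}$.
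\item Let $A(v,t)$ be a polynomial, $t_0(v)$ a continuous semialgebraic map and $\eps(v)$ a gauge. There is a positive regular $\eta$ such that $|A(v,t)-A(v,t_0(v))|<\eps(v)$ whenever $\|t-t_0(v)\|_\infty\le\eta(v)$. This follows from (S1) and the mean value theorem.
\item A positive regular function $p/q$ is a sum of squares of regular functions. Indeed, the Krivine--Stengle theorem gives SOS polynomials $\sigma,\sigma'$ with $\sigma pq=1+\sigma'$, and then $p/q=\sigma(1+\sigma')/(\sigma q)^2$.
\end{enumerate}
We also use the degree formula \cite{OR}. If $\Omega\subseteq\R^N$ is open, $\Psi:\Omega\to\R^N$ is smooth and proper, and $\omega$ is a compactly supported $N$-form, then $\int_\Omega\Psi^*\omega=\deg\Psi\int\omega$. By dominated convergence, this persists whenever $\omega$ and $\Psi^*\omega$ are absolutely integrable.

\section{Positivstellens\"atze without the Carleman condition}\label{sec:carl}

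In this section $\nu$ is any measure with finite moments and support $Q$.

\subsection{The exact condition}

\begin{theorem}\label{thm:crit}
Let $k\ge1$. Then \Put{k} holds if and only if $\lambda_k(a)=0$ for all $a\in Q$.
\end{theorem}

\begin{proof}
If $h\in\R[y]$ has degree at most $2k$, then $|h(y)-h(a)|\le C(\|y-a\|+\|y-a\|^{2k})$ for some $C$. Integrating against $p^2\nu$ and using H\"older's inequality, we obtain
\begin{equation}\label{eq:test}
\lambda_k(a)=0,\ \ h(a)<0\quad\Longrightarrow\quad\int hp^2\,\dd\nu<0\ \text{ for some }p\in\R[y].
\end{equation}

Suppose $\lambda_k=0$ on $Q$. If $\hat x\notin K$, then $g_j(\hat x,a)<0$ for some $j$ and $a\in Q$. By \eqref{eq:test}, some element $\int p(y)^2g_j(x,y)\,\dd\nu$ of $\QM$ is negative at $\hat x$. So $K$ is exactly the set where all elements of $\QM$ are nonnegative. As in \cite{HKN}, we conclude by Jacobi's theorem \cite[Theorem 5.4.4]{Mar08}: an archimedean quadratic module contains every polynomial that is positive on the set where all its elements are nonnegative.

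Conversely, suppose $\lambda:=\lambda_k(a)>0$ for some $a\in Q$. Take $n=1$, $g_1=1-x^2$ and $g_2=\|y-a\|^{2k}-\lambda x$. Then $\QM$ is archimedean and $K=[-1,0]$. By \eqref{eq:lam}, all elements of $\QM$ are nonnegative at $x=1$. Hence $1-2x$ is positive on $K$ but is not in $\QM$.
\end{proof}

If $\R[y]$ is dense in $L^2((1+\|y\|^2)^k\nu)$, then $\lambda_k=0$ on $Q$. To see this, approximate the normalized indicator function of a small ball about $a\in Q$.

\subsection{Determinacy criteria}

\begin{theorem}\label{thm:prod}
Let $\nu=\mu_1\otimes\dots\otimes\mu_m$ with $m\ge1$.
\begin{enumerate}[(i)]
\item \Put{k} holds if and only if every $(1+t^2)^{k-1}\mu_i$ is determinate.
\item Suppose the support of each $\mu_i$ has a finite accumulation point or contains the set $\Z_+$ of positive integers. Then \Put{k} holds for all $k$ if and only if every $\mu_i$ is determinate.
\end{enumerate}
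\end{theorem}

\begin{proof}
(i) Suppose these measures are determinate. By (M1) and the preceding observation, the function $\lambda_k$ of each $\mu_i$ vanishes on its support. Since $\|y-a\|^{2k}\le m^{k-1}\sum_i(y_i-a_i)^{2k}$, products $p_1(y_1)\cdots p_m(y_m)$ show that the same holds for $\nu$.

Suppose $(1+t^2)^{k-1}\mu_i$ is indeterminate, and let $a\in Q$. By (M2), it has the same moments as a measure vanishing on some interval $(a_i-\delta,a_i+\delta)$. Put $h=(1+y_i^2)^{k-1}((y_i-a_i)^2-\delta^2)$. Integrating first in $y_i$ gives $\int hp^2\,\dd\nu\ge0$ for all $p$, although $h(a)<0$. So $\lambda_k(a)>0$ by \eqref{eq:test}.

(ii) By (i), it suffices to recall why a determinate $\mu_i$ with such a support has infinite index (cf.\ \cite{BD}). Otherwise let $k\ge1$ be least such that $(1+t^2)^k\mu_i$ is indeterminate. Polynomials are dense in its $L^2$ space by (M1). By (M2) and Jensen's formula, the number of points of its support in $[-R,R]$ is finite and is $o(R)$. This is a contradiction.
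\end{proof}

The next proof adapts Petersen's method \cite{Pet} of approximating one coordinate at a time.

\begin{theorem}\label{thm:marg}
Let $\phi_1,\dots,\phi_r\in\R[y]$ satisfy $\|y\|\le C(1+\sum_i\phi_i^2)^D$ on $Q$ for some $C,D$, and let $\mu_i$ be the image of $\nu$ under $\phi_i$. Suppose $\mu_1$ has infinite index of determinacy, and for each $i\ge2$ polynomials are dense in $L^p(\mu_i)$ for some $p>2$. Then \Put{k} holds for all $k$.
\end{theorem}

\begin{proof}
Let $E$ be the closure of $\R[y]$ in $L^2((1+\|y\|^2)^k\nu)$. Fix $R>0$ and let $\chi_i$ be the indicator function of $\{|\phi_i|\le R\}$. We show by downward induction on $i$ that $q\chi_i\cdots\chi_r\in E$ for all $q\in\R[y]$, the case $i=r+1$ being trivial.

By the induction hypothesis, $q\,u(\phi_i)\chi_{i+1}\cdots\chi_r\in E$ for all $u\in\R[t]$. So it suffices to make
\[
\int\big(u(\phi_i)-\chi_i\big)^2\;q^2\chi_{i+1}\cdots\chi_r\,(1+\|y\|^2)^k\,\dd\nu
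\]
arbitrarily small. For $i\ge2$, use H\"older's inequality and density in $L^p(\mu_i)$. For $i=1$, the factor $q^2\chi_2\cdots\chi_r(1+\|y\|^2)^k$ is at most $C'(1+\phi_1^2)^l$ on $Q$ for some $C',l$, and we use density in $L^2((1+t^2)^l\mu_1)$.

The sets $Q\cap\{\chi_1\cdots\chi_r=1\}$ are compact and exhaust $Q$ as $R\to\infty$. By the Weierstrass theorem, $E$ is the whole space. Hence $\lambda_k=0$ on $Q$.
\end{proof}

By (M3), the choice $\phi_i=y_i$ recovers \cite[Theorem 3.4]{HKN}.

\subsection{Some illustrative examples}

\begin{example}
Let $Q\subseteq[0,\infty)^m$ and $\int e^{c\sqrt{\|y\|}}\,\dd\nu<\infty$ for some $c>0$. Take $r=1$ and $\phi_1=y_1+\dots+y_m$. The symmetrized distribution of $\sqrt{\phi_1}$ has an exponential moment, so (M3) applies to it. Passing to even parts shows that polynomials are dense in every $L^p(\mu_1)$, $p<\infty$. Thus \Put{k} holds for all $k$. This covers $\nu(\{j\})=e^{-\sqrt j}$ on $\Z_+$, which violates \eqref{eq:Carl} because $\int y^{2d}\,\dd\nu\ge d^{4d}e^{-d}$.
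\end{example}

\begin{example}
Let $\gamma$ be the Gaussian measure on $\R$ and let $\mu$ be indeterminate. Then
\[
\nu=\delta_0\otimes\mu+\sum_{i\ge1}2^{-i}\delta_{1/i}\otimes\gamma
\]
is indeterminate, yet \Put{k} holds for all $k$. Indeed, for $a=(1/i,t)$ take $p=u(y_1)v(y_2)$, where $\int v^2\,\dd\gamma=1$ and $\int(y_2-t)^{2k}v^2\,\dd\gamma$ is small. Let $u$ tend to the indicator function of $\{1/i\}$, uniformly on $\{0,1,\frac12,\dots\}$. This gives $\lambda_k(a)=0$. Such points are dense in $Q$, and $\lambda_k^{1/(2k)}$ is $1$-Lipschitz by Minkowski's inequality.
\end{example}

\begin{example}
Theorem~\ref{thm:marg} does not allow two marginals that merely have infinite index. We construct finitely supported signed measures $\omega_l$ on $\R^2$ with zero marginals, and nondecreasing integers $A_l,B_l$, such that
\begin{equation}\label{eq:ann}
\Omega_l:=\omega_0+\dots+\omega_l\ \text{ annihilates }\ y_1^\alpha y_2^\beta\ \text{ if }\ \alpha/A_l+\beta/B_l\le1.
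\end{equation}
Write $\|\omega_l\|$ for the total variation and put $\nu_l=2^l\|\omega_l\|\,|\omega_l|$. Start from $\omega_0=(\delta_1-\delta_0)\otimes(\delta_1-\delta_0)$ and $A_0=B_0=\eps_0=1$.

Let $l$ be even; for odd $l$, exchange the roles of the coordinates. Let $J$ be the number of first coordinates of atoms of $\omega_0,\dots,\omega_l$. Put $B_{l+1}=B_l$ and $A_{l+1}=J+c+l$, with the integer $c$ so large that $A_{l+1}\ge A_l$ and $A_{l+1}(1-1/B_l)<c$. On the grid
\[
\{(iR^{1/A_l},\,jR^{1/B_l}):\ i=1,\dots,c,\ \ j=1,\dots,B_l+1\}
\]
there is a unique signed measure $\omega_{l+1}$ that agrees with $-\Omega_l$ on $y_1^\alpha y_2^\beta$ for $\alpha<c$, $\beta\le B_l$. Its marginals vanish, and \eqref{eq:ann} holds for $l+1$. Its masses are fixed linear combinations of the numbers $R^{-\alpha/A_l-\beta/B_l}\Omega_l(y_1^\alpha y_2^\beta)$, so they are $o(1/R)$ by \eqref{eq:ann}. For large $R$, the new coordinates therefore exceed all earlier ones and
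\[
\int(y_1^{2A_l}+y_2^{2B_l})\,\dd\nu_{l+1}\le\eps_{l+1}.
\]
Here $\eps_{l+1}\in(0,\eps_l/2]$ may be chosen freely once $\omega_0,\dots,\omega_l$ are known. Since $A_l,B_l\to\infty$, the measure $\nu=\sum_l\nu_l$ has finite moments.

For even $l$, let $S$ be the set of first coordinates of atoms of $\nu_0,\dots,\nu_{l+1}$. Then $|S|\le A_{l+1}-l$. So the Lagrange polynomials $L_a$, $a\in S$, satisfy $L_a^2(1+t^2)^l\le C_lt^{2A_{l+1}}$ for $t\ge1$, with $C_l$ depending only on $S$ and $l$. Choose $\eps_{l+2}\le1/((l+1)C_l)$. For the first marginal $\mu_1$ of $\nu$ we get
\[
\int(L_a-1_{\{a\}})^2(1+t^2)^l\,\dd\mu_1\le C_l\sum_{i\ge l+2}\eps_i\le\frac2{l+1}.
\]
As $\mu_1$ is purely atomic, it has infinite index. The odd steps do the same for $\mu_2$.

On the other hand, each $p\in\R[y]$ is annihilated by $\Omega_l$ for large $l$, and $|\omega_l(p)|^2\le2^{-l}\int p^2\,\dd\nu_l$. By the Cauchy--Schwarz inequality, $p(0)^2\le C\int_{y\ne0}p^2\,\dd\nu$ with $C$ independent of $p$. All atoms other than $0$ have norm at least $1$. Hence $\lambda_1(0)>0$, and \Put{1} fails.
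\end{example}

\section{Positivstellens\"atze without archimedeanness}\label{sec:arch}

From now on $g$ is arbitrary and $\nu$ need not have moments.

\begin{assum}\label{ass}
The set $Q$ is semialgebraic, and $\nu$ is a finite measure with support $Q$ of the form $\dd\nu=1_Q\,(p_1/p_2)\,\dd y$, where $p_1,p_2\in\R[y]\setminus\{0\}$.
\end{assum}

Every semialgebraic set that is the closure of its interior carries such a measure, for example with density $(1+\|y\|^2)^{-m}$. We scale $\nu$ so that $\nu(Q)=1$. Fix a nonzero polynomial $b$ that vanishes on $\partial Q$ and is divisible by $p_1p_2$, and put
\[
Q^\circ=\{y\in Q: b(y)\ne0\}.
\]
This set is open and has full $\nu$-measure, so it is dense in $Q$.

\subsection{Square roots and one auxiliary variable}
Let $\mathcal M_d$ be the ring generated by the regular functions on $\R^d$ and the square roots of positive regular functions. The first lemma is a form of Mostowski's separation theorem \cite{Mos}; we recall the argument.

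\begin{lemma}\label{lem:mos}
Let $C\subseteq\R^d$ be closed and semialgebraic.
\begin{enumerate}[(i)]
\item There is a continuous semialgebraic $u\ge0$ with zero set $C$ such that, for every gauge $\eps$, some $h\in\mathcal M_d$ satisfies $|h-u|<\eps$.
\item If $C'$ is closed, semialgebraic and disjoint from $C$, then some element of $\mathcal M_d$ is negative on $C$ and positive on $C'$.
\end{enumerate}
\end{lemma}

\begin{proof}
By the finiteness theorem \cite[Section 2.7]{BCR}, $C=\bigcup_i\bigcap_j\{p_{ij}\ge0\}$ for finitely many polynomials $p_{ij}$. Take $u=\prod_i\sum_j(|p_{ij}|-p_{ij})$. To obtain $h$, replace $|p_{ij}|$ by $(p_{ij}^2+\eta^2)^{1/2}$, with $\eta$ from (S2). For (ii), choose a positive regular $\eps$ with $2\eps<u$ on $C'$ and take $h-\eps$.
\end{proof}

A primitive element now replaces all the square roots by a single variable.

\begin{lemma}\label{lem:prim}
Let $h_1,\dots,h_r\in\mathcal M_d$. There are an integer $q\ge1$, a polynomial $P(v,z)$, monic in $z$ with coefficients regular in $v$, and regular functions $H_i(v,z)$ with the following property. For every $v\in\R^d$, the polynomial $P(v,\cdot)$ has exactly $q$ real roots, they are simple and lie in $(0,1)$, and $H_i(v,z)=h_i(v)$ at each of them. These roots are smooth functions of $v$.
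\end{lemma}

\begin{proof}
Write the $h_i$ as polynomials, with regular coefficients, in $\sqrt{a_1},\dots,\sqrt{a_k}$, where $k\ge1$ and the $a_l$ are positive and regular. Multiply the $a_l$ successively by fourth powers of small positive regular functions. By (S1), we may thus assume that $t_l=a_l^{1/4}$ satisfy $t_1<1/4$ and $t_{l+1}<t_l/4$. Then $\sum_lt_l<1/3$ and $\sum_{l'>l}t_{l'}<t_l/3$.

For $\zeta\in\{\pm1,\pm\mathrm i\}^k$, put $\beta_\zeta=\frac12+\sum_l\zeta_lt_l$. Looking at the first index where two tuples differ, we see that the $\beta_\zeta$ are distinct. Looking at the first nonreal entry, we see that $\beta_\zeta$ is real only when $\zeta$ is real. So exactly $q=2^k$ of them are real, and these lie in $(0,1)$. Define
\[
P=\prod_\zeta(z-\beta_\zeta),\qquad N_l=\sum_\zeta\zeta_l^2t_l^2\prod_{\zeta'\ne\zeta}(z-\beta_{\zeta'}).
\]
As polynomials in $z,t_1,\dots,t_k$, these are invariant under conjugation of the coefficients and under each substitution $t_j\mapsto\mathrm it_j$. Hence they are real polynomials in $z,a_1,\dots,a_k$. At a real root of $P$ we have $N_l=\sqrt{a_l}\,P_z$. We obtain $H_i$ from $h_i$ by substituting the regular function $N_lP_z/(P^2+P_z^2)$ for $\sqrt{a_l}$.
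\end{proof}

\subsection{Regular kernels with exact integrals}
The first kernel serves as a partition of unity. Its integral is computed as a Cauchy index.

\begin{prop}\label{prop:part}
Let $W_0,\dots,W_r$ be open semialgebraic sets covering $\R^n$, and let $\eps$ be a gauge on $\R^n$. There are positive regular functions $\gamma_0,\dots,\gamma_r$ on $\R^{n+1}$ whose sum $\kappa$ satisfies $\int_0^1\kappa(x,z)\,\dd z=1$ for all $x$, and
\[
\gamma_i(x,z)\le\eps(x)\big(1+\kappa(x,z)\big)\qquad\text{for }x\notin W_i,\ z\in\R.
\]
\end{prop}

\begin{proof}
By (S1) we may assume that $\eps$ is regular. Let $u_i$ be given by Lemma~\ref{lem:mos}(i) for $\R^n\setminus W_i$. Then $u=\max_iu_i$ is a gauge. Choose a positive regular $\eta_0<u/2$ with $8\eta_0^2<\eps u^2$, and $h_i\in\mathcal M_n$ with $|h_i-u_i|<\eta_0$. Take $q,P,H_i$ from Lemma~\ref{lem:prim} and set
\[
c_i=\frac{H_i^2+\eta_0^2}{\sum_j(H_j^2+\eta_0^2)},\qquad S=z(1-z)P_z,\qquad J=P_zS-PS_z.
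\]
Where $P=0$, we have $J>0$, and also $c_i\le8\eta_0^2/u^2<\eps$ if $x\notin W_i$. So $P$ has no zero on the closed semialgebraic set
\[
C=\{J\le0\}\cup\bigcup_i\{(x,z):x\notin W_i,\ c_i(x,z)\ge\eps(x)\}.
\]
Since $P$ is monic and $\deg_zJ\le2\deg_zP$, the supremum of $|J|/P^2$ over the fiber of $C$ above $x$ (zero for an empty fiber) is bounded on compact sets of $x$. It is semialgebraic. By (S1), there is a positive regular $\eta(x)$ with $\eta|J|/P^2\le\eps/3$ on $C$. The function
\[
\kappa_0=\frac{\eta J}{\pi q\,(P^2+\eta^2S^2)}
\]
is regular, is positive off $C$, and satisfies $|\kappa_0|\le\eps/3$ on $C$.

For fixed $x$, the function $\arctan(\eta S/P)$ vanishes at $z=0$ and $z=1$. It jumps by $\pi$ at each of the $q$ real roots of $P$ and has derivative $-\pi q\kappa_0$ elsewhere. Therefore $\int_0^1\kappa_0\,\dd z=1$.

Put $\kappa=(\kappa_0+2\eps/3)/(1+2\eps/3)$ and $\gamma_i=c_i\kappa$. Then $\kappa$ is positive, has integral $1$, and is at most $\eps$ on $C$. Let $x\notin W_i$. If $(x,z)\in C$, then $\gamma_i\le\kappa\le\eps$. Otherwise $c_i<\eps$, so $\gamma_i\le\eps\kappa$.
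\end{proof}

The second kernel concentrates near a moving point of $Q^\circ$. It comes from Kronecker's integral for the degree.

\begin{prop}\label{prop:bump}
Let $\phi:\R^n\to Q^\circ$ be continuous and semialgebraic, and let $\delta(x)$ and $\eps(x,y)$ be gauges. Put
\[
\mathcal T=\{(x,y,z):\ \|y-\phi(x)\|_\infty<\delta(x),\ 0<z<1\}.
\]
There is a regular function $\rho$ on $\R^{n+m+1}$ such that $|\rho|\le\eps$ off $\mathcal T$ and
\[
\int_0^1\!\!\int\rho(x,y,z)\,\dd\nu(y)\,\dd z=1\qquad\forall x\in\R^n.
\]
\end{prop}

\begin{proof}
After shrinking the gauges, we may assume that $\eps\le1$ and that the cube $I_x=\{y:\|y-\phi(x)\|_\infty\le\delta(x)\}$ lies in $Q^\circ$. For $i=1,\dots,m$, Lemma~\ref{lem:mos}(ii) gives $h_i\in\mathcal M_{n+m}$ that is negative where $y_i\le\phi_i(x)-\delta(x)$ and positive where $y_i\ge\phi_i(x)+\delta(x)$. Take $q,P,H_i$ from Lemma~\ref{lem:prim}, let $N=m+1$, $\xi=(y,z)$, and define
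\[
F=(P_zH_1,\,H_2,\dots,H_m,\,P)^T.
\]
At a zero of $F$ we have $0<z<1$ and $h_1=\dots=h_m=0$. So all zeros of $F$ lie in $\mathcal T$.

For a positive regular $\eta(x,\xi)$, put $e=\eta\,b^2z(1-z)$ and
\[
\rho=\frac{c_N}{q}\cdot\frac{p_2}{p_1}\cdot\frac{\det\big(e\,D_\xi F-F(\nabla_\xi e)^T\big)}{(e^2+\|F\|^2)^N},
\]
where $c_N$ is such that $\omega=c_N(1+\|v\|^2)^{-N}\dd v$ has integral $1$ over $\R^N$. The function $\rho$ is regular: $e$ and $\nabla_\xi e$ are multiples of $b$, hence of $p_1$, and $e>0$ on $\mathcal T$. On the complement of $\mathcal T$, which is closed, we have $F\ne0$. There $|\rho|$ is at most $(\eta+\|\nabla\eta\|)^N$ times a continuous semialgebraic function independent of $\eta$. By (S1) we can fix $\eta$ so that
\begin{equation}\label{eq:off}
|\rho|\le\eps\quad\text{and}\quad|e|\,\|\xi\|\le\|F\|\qquad\text{off }\mathcal T.
\end{equation}

Fix $x$, and consider $\Psi=F/e$ on $\Omega=Q^\circ\times(0,1)$. This map is proper. Indeed, $e=0$ and $F\ne0$ on $\partial\Omega$, while $\|\Psi\|\ge\|\xi\|$ for large $\xi$ by \eqref{eq:off}. Since $D_\xi\Psi=e^{-2}(e\,D_\xi F-F(\nabla_\xi e)^T)$, we have $q\rho\,\dd\nu\,\dd z=\Psi^*\omega$ on $\Omega$. The function $\rho(x,\cdot)$ is bounded, hence integrable. By the degree formula, it remains to prove $\deg\Psi=q$.

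Each real root $\beta(y)$ of $P(x,y,\cdot)$ defines a slab $\{y\in I_x,\ |z-\beta(y)|\le\theta\}$. For small $\theta>0$, these $q$ slabs are disjoint and lie in $\Omega$, and $P_z$ has a constant sign $\sigma=\pm1$ on each. Their interiors contain all zeros of $\Psi$. As $e>0$ on $\Omega$, $\deg\Psi$ is the sum of the Brouwer degrees of $F$ at $0$ on the slabs. On one slab, use the positively oriented coordinates $y$ and $t=z-\beta(y)$, and compare $F$ with
\[
L=\big(\sigma(y_1-\phi_1(x)),\ y_2-\phi_2(x),\dots,y_m-\phi_m(x),\ \sigma t\big)^T.
\]
If $t\ne0$, the last components of $F$ and $L$ have the same strict sign. If $t=0$ and $|y_i-\phi_i(x)|=\delta(x)$, so do the $i$th components, because $H_i=h_i$ there. Thus the linear homotopy from $F$ to $L$ has no zero on the boundary of the slab. The degree of $L$ is $\sigma^2=1$, whence $\deg\Psi=q$.
\end{proof}

\subsection{The Positivstellensatz}
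We first show that finitely many moving points suffice to detect violated constraints.

\begin{prop}\label{prop:sel}
Let $X\subseteq\R^n\setminus K$ be semialgebraic and closed in $\R^n$. There are continuous semialgebraic maps $\phi^1,\dots,\phi^r:\R^n\to Q^\circ$ and indices $j(1),\dots,j(r)\ge1$ such that each $x\in X$ satisfies $g_{j(i)}(x,\phi^i(x))<0$ for some $i$.
\end{prop}

\begin{proof}
We use induction on $\dim X$, starting from $X=\varnothing$. Let $D_1,\dots,D_l$ be the open cells of a cell decomposition of $Q^\circ$. Each is semialgebraically homeomorphic to $\R^m$, and their union is dense in $Q$. By semialgebraic choice, there is a semialgebraic $\psi:X\to\bigcup_kD_k$ with $\min_jg_j(x,\psi(x))<0$. It is continuous outside a closed semialgebraic set $X'\subseteq X$ of smaller dimension.

The maps provided by induction for $X'$ also work on an open semialgebraic set $O\supseteq X'$. The sets $\psi^{-1}(D_k)\setminus O$ partition the closed set $X\setminus O$ into relatively open pieces, so each is closed in $\R^n$. By the Tietze theorem, the restriction of $\psi$ to the $k$th piece extends to a continuous semialgebraic map $\R^n\to D_k$. Add these maps to the list, once for every index $j\ge1$.
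\end{proof}

\begin{theorem}\label{thm:main}
Let $K$ be as in \eqref{eq:K}, and let Assumption~\ref{ass} hold. For $f\in\R[x]$, the following are equivalent:
\begin{enumerate}[(i)]
\item $f>0$ on $K$;
\item \eqref{eq:cert} holds for some sums of squares $\tau_0,\dots,\tau_s$ of regular functions on $\R^{n+m+2}$, where $\tau_0>0$ and, for each $x$, all $\tau_jg_j$ are bounded on $Q\times[0,1]^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (ii) implies (i). Assume (i).

\emph{Step 1: a cover.} Apply Proposition~\ref{prop:sel} to $X=\{f\le0\}$. The maximum of $f(x)$ and the numbers $-g_{j(i)}(x,\phi^i(x))$ is a gauge, so it exceeds $2\eps$ for some positive regular $\eps(x)$. Hence the open sets
\[
W_0=\{f>\eps\},\qquad W_i=\{x:g_{j(i)}(x,\phi^i(x))<-2\eps(x)\}\quad(1\le i\le r)
\]
cover $\R^n$. By (S2), there are gauges $\delta_i$ such that
\begin{equation}\label{eq:neg}
g_{j(i)}(x,y)<-\eps(x)\qquad\text{if }x\in W_i\text{ and }\|y-\phi^i(x)\|_\infty\le\delta_i(x).
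\end{equation}

\emph{Step 2: local inequalities.} Put $\tilde f=f-\eps$ and $\Lambda=(1+\tilde f^2)/\eps^2$. Choose a gauge $\eps_1(x,y)\le1$ with $\eps_1(|\tilde f|+\Lambda\sum_j|g_j|)\le\eps/4$. Proposition~\ref{prop:bump}, applied to $\phi^i,\delta_i,\eps_1$, gives sets $\mathcal T_i$ and kernels $\rho_i(x,y,z_1)$. Set
\[
\rho_0=1,\qquad T_0=\tilde f,\qquad T_i=\tilde f\rho_i-\Lambda\rho_i^2g_{j(i)}\quad(1\le i\le r).
\]
We claim that
\begin{equation}\label{eq:T}
T_i\ge-\eps/4\qquad\text{on }W_i\times\R^{m+1}.
\end{equation}
This is clear for $i=0$. Let $i\ge1$. Off $\mathcal T_i$, we even have $|T_i|\le\eps/4$ by the choice of $\eps_1$. At points of $\mathcal T_i$ with $x\in W_i$, \eqref{eq:neg} gives
\[
T_i\ge\tilde f\rho_i+\Lambda\eps\rho_i^2\ge-\frac{\tilde f^2}{4\Lambda\eps}\ge-\frac\eps4.
\]
This proves \eqref{eq:T}. The part of $\mathcal T_i$ above a compact set of $x$ is bounded, so $\sup_{y,z_1}|T_i|$ is bounded on compact sets. By (S1), there is a gauge $\Gamma(x)$ with $|T_i|\le\Gamma$ everywhere, for all $i$.

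\emph{Step 3: gluing.} Apply Proposition~\ref{prop:part} to the cover $(W_i)$ and the gauge $\eps/(8(r+1)\Gamma)$. We obtain $\gamma_i(x,z_2)$ with sum $\kappa$. Put $w=(1+\kappa)/2$ and
\[
\tau_0=\eps w+\sum_{i=0}^r\gamma_iT_i,\qquad\tau_j=\sum_{i\ge1:\ j(i)=j}\Lambda\gamma_i\rho_i^2\quad(1\le j\le s).
\]
In the sum defining $\tau_0$, the terms with $x\in W_i$ contribute at least $-\eps\kappa/4\ge-\eps w/2$, by \eqref{eq:T}. Each remaining term is at least $-\eps w/(4(r+1))$. Hence $\tau_0\ge\eps w/4>0$ on all of $\R^{n+m+2}$. By (S3), every $\tau_j$ is a sum of squares of regular functions. The boundedness in (ii) follows from that of $\rho_i$ and $T_i$ for fixed $x$.

Finally, we have the identity of regular functions
\begin{equation}\label{eq:id}
\sum_{j=0}^s\tau_jg_j=\eps w+(f-\eps)\sum_{i=0}^r\gamma_i(x,z_2)\rho_i(x,y,z_1).
\end{equation}
Integration in $y$ and $z_1$ turns the right side into $\eps w+(f-\eps)\kappa$. Integration in $z_2$ then gives $f$.
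\end{proof}

Emptiness and nonnegativity are certified in the same way.

\begin{corollary}
Let Assumption~\ref{ass} hold, and let $f\in\R[x]$ be nonzero.
\begin{enumerate}[(i)]
\item $K=\varnothing$ if and only if $-1$ has a representation as in Theorem~\ref{thm:main}(ii).
\item $f\ge0$ on $K$ if and only if the equality in \eqref{eq:cert} holds whenever $f(x)\ne0$, for some sums of squares $\tau_j$ of rational functions whose denominators have no zero with $f(x)\ne0$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) is the case $f=-1$ of the theorem. In (ii), sufficiency is clear. For necessity, add a variable $x_0$ and the constraint $-(x_0f-1)^2\ge0$. Then $f$ is positive on the new set. Apply the theorem and substitute $x_0=1/f$, which removes the new term.
\end{proof}

\subsection{Examples on the hypotheses}

\begin{example}\label{ex:pre}
Let $n=m=1$, let $\nu$ be Lebesgue measure on $Q=[0,1]$, and let
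\[
g_1=(x^2-1)\,y\,(x^2y-1),\qquad f=2-x^2.
\]
Then $K=[-1,1]$ is compact and $f>0$ on $K$. The leading coefficient of $g_1$ with respect to $x$ is $y^2$, and that of a nonzero SOS polynomial is a nonzero SOS polynomial in $y$. So every nonzero element of $\QM$ has a positive leading coefficient. The same holds for the preordering $T$ generated by $\QM$. It remains true if we add to the generators all multiple integrals
\[
\int\tau(x,y_1,\dots,y_k)\,g_1(x,y_1)\cdots g_1(x,y_k)\,\dd\nu^{\otimes k}
\]
with $\tau$ an SOS polynomial. Consequently $pf\notin T$ for every nonzero $p\in T$, and $-1\notin T$. Neither the Schm\"udgen certificate $f\in T$ nor the Krivine--Stengle certificate $pf\in1+T$ exists. In contrast, Theorem~\ref{thm:main} applies to $f$.
\end{example}

\begin{example}\label{ex:flat}
Keep $Q,g_1,f$, but take $\dd\nu=e^{-1/y}\dd y$. Suppose \eqref{eq:cert} holds with nonnegative regular $\tau_0,\tau_1$. By (S1), $|\tau_1g_1|\le C(1+x^2)^D$ for $(y,z)\in[0,1]^3$. For $x>1$, the constraint is negative only where $y<x^{-2}$, a set of measure at most $e^{-x^2}$. Hence $2-x^2\ge-C(1+x^2)^De^{-x^2}$, which is false for large $x$. So the hypothesis on the density cannot be omitted.

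Now take Lebesgue measure on the closure of $\{0<y_1\le1,\ 0\le y_2\le e^{-1/y_1}\}$ and the constraint $g_1(x,y_1)$. The same estimate shows that semialgebraicity of $Q$ cannot be omitted either.
\end{example}

\section{Conclusions and Discussions}\label{sec:con}

With polynomial multipliers and an archimedean module, the Positivstellensatz with universal quantifiers holds precisely for the measures described in Theorem~\ref{thm:crit}. With regular multipliers, Theorem~\ref{thm:main} certifies every positive polynomial on every set \eqref{eq:K}, as long as Assumption~\ref{ass} holds.

Several questions remain. Theorem~\ref{thm:main} does not cover lower-dimensional sets $Q$, and we do not know whether its two auxiliary variables are necessary. The certificate comes from the finite identity \eqref{eq:id}, but we give no degree bounds, and the denominators depend on $f$. A family of denominators known in advance would be a first step towards a semidefinite hierarchy for noncompact semi-infinite programs based on \eqref{eq:cert}.

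\begin{thebibliography}{99}
\bibitem{AAB} F. Acquistapace, C. Andradas and F. Broglia, The Positivstellensatz for definable functions on o-minimal structures, \emph{Illinois J. Math.} 46 (2002).
\bibitem{Akh} N. I. Akhiezer, \emph{The Classical Moment Problem}, Oliver \& Boyd, 1965.
\bibitem{BC} C. Berg and J. P. R. Christensen, Exposants critiques dans le probl\`eme des moments, \emph{C. R. Acad. Sci. Paris S\'er. I} 296 (1983), 661--663.
\bibitem{BD} C. Berg and A. J. Dur\'an, The index of determinacy for measures and the $\ell^2$-norm of orthonormal polynomials, \emph{Trans. Amer. Math. Soc.} 347 (1995), 2795--2811.
\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy, \emph{Real Algebraic Geometry}, Springer, 1998.
\bibitem{vdD} L. van den Dries, \emph{Tame Topology and O-minimal Structures}, Cambridge University Press, 1998.
\bibitem{GGL} F. Guo, Y. Guo and G. Li, Theorems of the alternative and nonnegativity certificates for systems of Jensen-type polynomials with universal quantifiers, arXiv:2611.23656.
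\bibitem{GW} F. Guo and J. Wang, Positivstellens\"atze for polynomial matrices with universal quantifiers, arXiv:2501.03470.
\bibitem{HKN} X. Hu, I. Klep and J. Nie, Positivstellens\"atze and moment problems with universal quantifiers, arXiv:2401.12359.
\bibitem{KGMM} N. Kim, A. Gehret, S. Ma and J. Marecek, Axiomatic Positivstellens\"atze for function algebras over ordered fields, arXiv:2609.08736.
\bibitem{Las} J. B. Lasserre, A new look at nonnegativity on closed sets and polynomial optimization, \emph{SIAM J. Optim.} 21 (2011).
\bibitem{Mar08} M. Marshall, \emph{Positive Polynomials and Sums of Squares}, Amer. Math. Soc., 2008.
\bibitem{Mar14} M. Marshall, Application of localization to the multivariate moment problem II, arXiv:1410.4609.
\bibitem{Mos} T. Mostowski, Some properties of the ring of Nash functions, \emph{Ann. Scuola Norm. Sup. Pisa} (4) 3 (1976).
\bibitem{OR} E. Outerelo and J. M. Ruiz, \emph{Mapping Degree Theory}, Amer. Math. Soc., 2009.
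\bibitem{Pet} L. C. Petersen, On the relation between the multidimensional moment problem and the one-dimensional moment problem, \emph{Math. Scand.} 51 (1982).
\bibitem{Scm} K. Schm\"udgen, \emph{The Moment Problem}, Springer, 2017.
\bibitem{SW} L. Slot and M. Wiedmer, Nonconvergence of a sum-of-squares hierarchy for global polynomial optimization based on push-forward measures, arXiv:2404.09710.
\end{thebibliography}

\end{document}
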